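\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-4pt}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\mathscr{L}}
\newcommand{\err}{\mathscr{E}_\gamma}
\newcommand{\Cpol}{\mathrm{C}^\infty_{\mathrm{poly}}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Hyp}[1]{\textbf{H}\ref{#1}}

\title{Diffusion approximation of the variance of MCMC:\\ a short proof}
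\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Brosse, Durmus, Meyn, Moulines and
Radhakrishnan which compares the second moment of an additive functional of a
Markov Chain Monte Carlo (MCMC) sampler with the asymptotic variance of the
Langevin diffusion. The square is expanded first, and Poisson's equation then
telescopes the inner sum, so that no martingale is needed. Under the same
assumptions, the remainder $(n\gamma)^{-1/2}$ for $n$ steps of size $\gamma$
improves to the optimal $(1+n\gamma)^{-1}$, and the bound involves three fewer
derivatives of the test function. The estimates on the solution of Poisson's
equation, which the original proof quotes, are derived here by an elementary
argument.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\pi$ be a probability measure on $\R^d$ with density proportional to
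$\rme^{-U}$. An MCMC method estimates $\pi(f)$ by averaging $f$ along a Markov
chain $(X_k)_{k\in\N}$. For the Unadjusted Langevin Algorithm (ULA), its
Metropolis adjusted version and the Random Walk Metropolis algorithm, the kernel
$R_\gamma$ of the chain depends on a step size $\gamma\in(0,\bar\gamma]$. When
$\gamma$ is small, the chain imitates the Langevin diffusion
\begin{equation*}
\rmd Y_t=-\nabla U(Y_t)\,\rmd t+\sqrt2\,\rmd B_t\;,
\end{equation*}
where $(B_t)_{t\ge0}$ is a standard Brownian motion. This diffusion has semigroup
$(P_t)_{t\ge0}$, generator $\gen g=\Delta g-\ps{\nabla U}{\nabla g}$ and
asymptotic variance
\begin{equation}\label{eq:sigma}
\sigma_\infty^2(f)=2\pi(\tilde f\hat f)\;,\qquad\text{where}\quad
\tilde f=f-\pi(f)\;,\quad \hat f=\int_0^{\infty}P_t\tilde f\,\rmd t\;.
\end{equation}
Its counterpart for $n$ steps of the chain, started at $x$ and with invariant
distribution $\pi_\gamma$, is
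\begin{equation*}
\sigma^2_{n,\gamma}(f,x)=\frac{\gamma}{n}\,
\E_{x,\gamma}\bigg[\bigg(\sum_{k=0}^{n-1}\{f(X_k)-\pi_\gamma(f)\}\bigg)^2\bigg]\;.
\end{equation*}
Brosse, Durmus, Meyn, Moulines and Radhakrishnan \cite{BDM18} select control
variates for the chain by minimizing the variance of the diffusion. The
justification is their main result \cite[Theorem~2]{BDM18}: under three
assumptions recalled in Section~\ref{sec:results}, for each $p\in\N$,
\begin{equation}\label{eq:original}
|\sigma^2_{n,\gamma}(f,x)-\sigma^2_\infty(f)|\le C\|f\|_{k_e+2,p}^2
\big\{\gamma^{(\alpha-1)\wedge1}+V(x)/(n\gamma)^{1/2}\big\}\;,
\end{equation}
with $C$ independent of $f$, $\gamma$, $x$ and $n$. The function $V$ and the
numbers $\alpha$, $k_e$ come from the assumptions.

The purpose of this note is a simpler proof of \eqref{eq:original}, which also
yields a sharper bound. It relies on no result of \cite{BDM18}. Besides It\^o's
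formula, only two classical qualitative facts are quoted: the reversibility of
the diffusion and Weyl's lemma.

Section~\ref{sec:method} describes the method and its relation to earlier work.
Section~\ref{sec:results} contains the assumptions and the statements, which are
proved in Section~\ref{sec:proofs}. The estimates for Poisson's equation are
established in Section~\ref{sec:poisson}.

\subsection*{Notation}

We write $\N=\{0,1,\dots\}$, $\N^*=\N\setminus\{0\}$, $a\wedge b=\min(a,b)$ and
$a_+=\max(a,0)$. The closed Euclidean ball with center $x$ and radius $r$ is
$\ball(x,r)$. For a signed measure $\nu$ and a measurable function $W\ge1$, set
$\|\nu\|_W=\sup_{|g|\le W}|\nu(g)|=|\nu|(W)$. For a smooth $f:\R^d\to\R$ and
$k,p\in\N$, set
\[
\|f\|_{k,p}=\max_{0\le i\le k}\,\sup_{x\in\R^d}
\|\mathrm{D}^if(x)\|/(1+\|x\|^p)\;.
\]
The space $\Cpol$ consists of the smooth $f$ such that, for each $k$, this
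quantity is finite for some $p$.

\section{Telescoping the autocovariances}
\label{sec:method}

\subsection{Method}

Let $F=f-\pi_\gamma(f)$. When the square in $\sigma^2_{n,\gamma}(f,x)$ is expanded
and each product is conditioned on its earlier factor, $F(X_k)$ gets multiplied by
the sum $\gamma\sum_{j<n-k}R_\gamma^jF(X_k)$. Poisson's equation
$\gen\hat f=-\tilde f$ says that $\gamma F$ is close to $\hat f-R_\gamma\hat f$.
Hence this sum telescopes, and it is close to $\hat f(X_k)-\pi_\gamma(\hat f)$
unless $k$ is near $n$. The law of $X_k$ is close to $\pi_\gamma$ unless $k$ is
near $0$. Thus all but about $1/\gamma$ of the $n$ indices contribute nearly the
same amount, namely twice the covariance of $f$ and $\hat f$ under $\pi_\gamma$.
Replacing $\pi_\gamma$ by $\pi$ gives $\sigma_\infty^2(f)$.

\subsection{Comparison with other proofs}

The proof in \cite[Section~5.2]{BDM18}\footnote{Numbering and comparisons refer to
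the arXiv text. The text of the later journal version \cite{BDM24} was not
available to us.} inserts Poisson's equation before squaring, which splits the sum
into a boundary term, a martingale and a consistency error. It then estimates three
second moments and their cross terms, and expands the conditional variance of the
martingale increments in $\gamma$, with the help of three lemmas. The rate
$(n\gamma)^{-1/2}$ comes from applying the Cauchy--Schwarz inequality to the cross
terms. Here these steps are replaced by the identity \eqref{eq:identity} and the
single estimate \eqref{eq:term}. We keep the treatment of the bias $\pi_\gamma-\pi$
from \cite[Proposition~1]{BDM18}, which is in the spirit of \cite{MST10}. An
expansion of the square with the weight $V^{1/2}$ also appears in \cite{BDM18},
where it serves only to bound the consistency error.

The idea of inserting the continuous Poisson solution into a discrete sum of
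correlations, and of controlling the defect by ergodicity uniform in $\gamma$,
comes from the numerical analysis of Green--Kubo formulas: see \cite{LMS16},
\cite[Theorem~2]{FHS15} and \cite[Section~5]{LS16}. These are the closest earlier
arguments. They concern the infinite series of stationary correlations. We apply
the idea to truncated sums and pointwise in space, so that a finite $n$ and an
arbitrary starting point need no separate treatment.

For the bounds on $\hat f$ and its derivatives, \cite{BDM18} refers to
\cite[Lemma~2.6, Proposition~2.7]{Kop15}, where they follow from the exponential
decay of all derivatives of $P_tf$. That paper assumes
$\ps{x}{\nabla U(x)}\ge a\|x\|^2-b$ with $a>0$. This fails for
$U(x)=(1+\|x\|^2)^{1/2}$, a potential admitted by \cite[Remark~4]{BDM18}.
Section~\ref{sec:poisson} uses only the assumptions of the theorem and never
differentiates $P_tf$. As in \cite{PV01,Gur14}, we bound $\hat f$ by ergodicity and
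its derivatives by an interior estimate. The additional point is that no pointwise
upper bound on $V$ is assumed. We deal with it by the classical passage from $V$ to
a power $V^\theta$ (see \cite[Chapter~15]{MT09} for $\theta=1/2$), letting $\theta$
depend on the location.

\section{Approximation of the variance of MCMC algorithms}
\label{sec:results}

The assumptions are those of \cite[Section~3]{BDM18}. The first concerns the
potential.

\begin{assumption}\label{H1}
The function $U$ belongs to $\Cpol$ and has a globally Lipschitz gradient.
\end{assumption}

The second is geometric ergodicity on the time scale of the diffusion, with respect
to a measurable function $V:\R^d\to[1,\infty)$.

\begin{assumption}\label{H2}
\begin{enumerate}[(i)]
\item Each kernel $R_\gamma$, $\gamma\in(0,\bar\gamma]$, has exactly one invariant
distribution $\pi_\gamma$.
\item Both $\pi(V)$ and $\sup_{\gamma\in(0,\bar\gamma]}\pi_\gamma(V)$ are finite,
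and $\liminf_{\|x\|\to\infty}V(x)\rme^{-c\|x\|}>0$ for some $c>0$.
\item For some $C>0$ and $\rho\in[0,1)$, and for all $x\in\R^d$, $n\in\N$, $t\ge0$
and $\gamma\in(0,\bar\gamma]$,
\[
\|\delta_xR_\gamma^n-\pi_\gamma\|_V\le C\rho^{n\gamma}V(x)\;,\qquad
\|\delta_xP_t-\pi\|_V\le C\rho^tV(x)\;.
\]
\end{enumerate}
\end{assumption}

The third is consistency over one step.

\begin{assumption}\label{H3}
For some $\alpha\ge1$ and some operators $\err:\Cpol\to\Cpol$,
\[
R_\gamma g=g+\gamma\gen g+\gamma^\alpha\err g\;,\qquad
g\in\Cpol\;,\ \gamma\in(0,\bar\gamma]\;.
\]
Moreover, there is an integer $k_e\ge2$ such that to each $p\in\N$ correspond
$q\in\N$ and $C\ge0$ with $\|\err g\|_{0,q}\le C\|g\|_{k_e,p}$ for all such $g$
and $\gamma$.
\end{assumption}

We begin with the bias. The following is \cite[Proposition~1]{BDM18} with one
derivative fewer.

\begin{proposition}\label{prop:bias}
Under \Hyp{H1}, \Hyp{H2} and \Hyp{H3}, for each $p\in\N$ there is $C\ge0$ such
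that, whenever $f\in\Cpol$ and $\gamma\in(0,\bar\gamma]$,
\[
|\pi_\gamma(f)-\pi(f)|\le C\|f\|_{k_e-1,p}\,\gamma^{\alpha-1}\;.
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof-bias}.
\end{proof}

\begin{theorem}\label{thm:main}
Under \Hyp{H1}, \Hyp{H2} and \Hyp{H3}, for each $p\in\N$ there is $C\ge0$ such
that, whenever $f\in\Cpol$, $\gamma\in(0,\bar\gamma]$, $x\in\R^d$ and $n\in\N^*$,
\[
|\sigma^2_{n,\gamma}(f,x)-\sigma^2_\infty(f)|\le C\|f\|^2_{k_e-1,p}
\Big\{\gamma^{(\alpha-1)\wedge1}+\frac{V(x)}{1+n\gamma}\Big\}\;.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof-main}.
\end{proof}

Since $\|f\|_{k_e-1,p}\le\|f\|_{k_e+2,p}$ and $1+n\gamma\ge(n\gamma)^{1/2}$,
Theorem~\ref{thm:main} implies \eqref{eq:original} for all $\alpha\ge1$, $n$ and
$\gamma$.

\begin{remark}
The order $(1+n\gamma)^{-1}$ cannot be improved. Take $d=1$, $U(x)=x^2/2$,
$f(x)=x$, and the ULA chain $X_{k+1}=aX_k+\sqrt{2\gamma}Z_{k+1}$, where
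$a=1-\gamma\in(0,1)$ and the $Z_k$ are independent standard Gaussian variables. The
assumptions hold for small $\bar\gamma$ \cite[Proposition~3, Lemma~5]{BDM18}. Here
$\hat f=f$, $\pi_\gamma(f)=0$ and $\sigma^2_\infty(f)=2$. If $X_0=0$, then
$\sum_{k<n}X_k=\sqrt{2/\gamma}\sum_{m<n}(1-a^m)Z_{n-m}$, whence
\[
\sigma_\infty^2(f)-\sigma^2_{n,\gamma}(f,0)=\frac2n\sum_{m=0}^{n-1}(2a^m-a^{2m})
\ge\frac{2(1-a^n)}{n\gamma}\ge\frac{2}{1+n\gamma}\;.
\]
This lower bound persists as $\gamma\to0$ with $n\gamma$ fixed.
\end{remark}

\section{Proofs of Proposition~\ref{prop:bias} and Theorem~\ref{thm:main}}
\label{sec:proofs}

We write $A\lesssim B$ if $A\le CB$ with a constant depending only on $d$, on the
data in the assumptions and on the indices of the norms $\|\cdot\|_{k,p}$ involved.
In particular, $C$ does not depend on the test function, on $\gamma$, on the space
and time variables, or on the exponent $\theta$ below. Increasing $\rho$ if
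necessary, we assume $\rho>0$.

Let $\theta\in(0,1]$. We have $\rme^{c\|x\|}\lesssim V(x)$ by \Hyp{H2}-(ii), and
$(c\theta\|x\|)^p\le p!\,\rme^{c\theta\|x\|}$. Therefore
\begin{equation}\label{eq:poly}
1+\|x\|^p\lesssim\theta^{-p}V^\theta(x)\;.
\end{equation}
If $\nu$ is a difference of two probability measures, H\"older's inequality gives
$|\nu|(V^\theta)\le2^{1-\theta}\{|\nu|(V)\}^\theta$. Hence \Hyp{H2}-(iii) implies
\begin{equation}\label{eq:theta}
\|\delta_xR_\gamma^n-\pi_\gamma\|_{V^\theta}\lesssim\rho^{\theta n\gamma}V^\theta(x)\;,
\qquad
\|\delta_xP_t-\pi\|_{V^\theta}\lesssim\rho^{\theta t}V^\theta(x)\;.
\end{equation}
The one other ingredient is the next result, proved in Section~\ref{sec:poisson}.

\begin{proposition}\label{prop:poisson}
Under \Hyp{H1} and \Hyp{H2}, for every $f\in\Cpol$ the integral in
\eqref{eq:sigma} converges and agrees Lebesgue almost everywhere with a function in
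$\Cpol$, again denoted by $\hat f$, which satisfies $\gen\hat f=-\tilde f$. For all
$k,p\in\N$ there is $q\in\N$, independent of $f$, such that
$\|\hat f\|_{k+1,q}\lesssim\|f\|_{k,p}$.
\end{proposition}

In this section $\hat f$ is the smooth version. This choice does not affect
$\sigma^2_\infty(f)$, because $\pi$ has a density.

\subsection{Proof of Proposition~\ref{prop:bias}}
\label{sec:proof-bias}

Applying \Hyp{H3} to $\hat f$ gives
\begin{equation}\label{eq:one-step}
\gamma\tilde f=\hat f-R_\gamma\hat f+\gamma^\alpha\err\hat f\;.
\end{equation}
By Proposition~\ref{prop:poisson} with $k=k_e-1$, \Hyp{H3} and \eqref{eq:poly} with
$\theta=1/2$,
\begin{equation}\label{eq:size}
|f|+|\hat f|+|\err\hat f|\lesssim\|f\|_{k_e-1,p}\,V^{1/2}\;.
\end{equation}
As $\pi_\gamma$ is invariant, \eqref{eq:one-step} yields
$\pi_\gamma(f)-\pi(f)=\gamma^{\alpha-1}\pi_\gamma(\err\hat f)$. The claim follows
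from \eqref{eq:size} and $\pi_\gamma(V)\lesssim1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

By homogeneity we may assume $\|f\|_{k_e-1,p}=1$. Write $R=R_\gamma$,
$\beta=(\alpha-1)\wedge1$ and $\lambda=\rho^{\gamma/2}$. Since
$\gamma\lesssim1-\lambda$, for all $m\in\N^*$,
\begin{equation}\label{eq:geometric}
\sum_{j=0}^{m-1}\lambda^j\lesssim m\wedge\gamma^{-1}\le\frac{2m}{1+m\gamma}\;.
\end{equation}
Let $F$, $u$ and $h$ be obtained from $f$, $\hat f$ and $\err\hat f$ respectively
by subtracting their means under $\pi_\gamma$. By \eqref{eq:one-step},
\eqref{eq:size} and \eqref{eq:theta} with $\theta=1/2$,
\begin{equation}\label{eq:centered}
\gamma F=u-Ru+\gamma^\alpha h\;,\qquad
|R^jF|+|R^ju|+|R^jh|\lesssim\lambda^jV^{1/2}\quad(j\in\N)\;.
\end{equation}
Apply $R^j$ to the first relation and sum over $j<m$. The sum telescopes:
\[
\gamma\sum_{j=0}^{m-1}R^jF-\frac\gamma2F=u+r_m\;,\qquad
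r_m=-R^mu+\gamma^\alpha\sum_{j=0}^{m-1}R^jh-\frac\gamma2F\;.
\]
By \eqref{eq:geometric} and \eqref{eq:centered},
$|r_m|\lesssim(\lambda^m+\gamma^\beta)V^{1/2}$. Moreover $F^2\lesssim V$, and
$R^kV\lesssim1+\lambda^kV$ by \Hyp{H2}, so each $F(X_k)$ is square integrable.
Expanding the square and using the Markov property, we obtain
\begin{align}
\sigma^2_{n,\gamma}(f,x)
&=\frac2n\sum_{k=0}^{n-1}\E_{x,\gamma}\bigg[F(X_k)
\bigg\{\gamma\sum_{j=0}^{n-k-1}F(X_{k+j})-\frac\gamma2F(X_k)\bigg\}\bigg]\nonumber\\
&=\frac2n\sum_{k=0}^{n-1}R^k(Fu+Fr_{n-k})(x)\;.\label{eq:identity}
\end{align}
Since $|Fu|\lesssim V$ and $|Fr_{n-k}|\lesssim(\lambda^{n-k}+\gamma^\beta)V$,
\Hyp{H2}-(iii) and the bound on $R^kV$ give
\begin{align}
|R^k(Fu+Fr_{n-k})(x)-\pi_\gamma(Fu)|
&\lesssim\lambda^kV(x)+(\lambda^{n-k}+\gamma^\beta)\{1+\lambda^kV(x)\}\nonumber\\
&\lesssim\gamma^\beta+(\lambda^k+\lambda^{n-k})V(x)\;.\label{eq:term}
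\end{align}
Averaging over $k$ and using \eqref{eq:geometric},
\[
|\sigma^2_{n,\gamma}(f,x)-2\pi_\gamma(Fu)|\lesssim\gamma^\beta+V(x)/(1+n\gamma)\;.
\]
Finally, $|\pi_\gamma(\hat f)|\lesssim1$ by \eqref{eq:size}, and
$\|\tilde f\hat f\|_{k_e-1,p+q}\lesssim1$ by Proposition~\ref{prop:poisson} and the
Leibniz rule. Proposition~\ref{prop:bias}, applied to $\tilde f\hat f$ and to $f$,
therefore shows that
\[
|2\pi_\gamma(Fu)-\sigma^2_\infty(f)|
=2\,|\pi_\gamma(\tilde f\hat f)-\pi(\tilde f\hat f)
-\pi_\gamma(\tilde f)\pi_\gamma(\hat f)|
\lesssim\gamma^{\alpha-1}\lesssim\gamma^\beta\;.
\]
The last two displays prove the theorem. \qed

\section{Polynomial bounds for Poisson's equation}
\label{sec:poisson}

We use the following two classical facts, both valid under \Hyp{H1}.
\begin{enumerate}[(I)]
\item\label{fact:rev} \emph{Reversibility} (\cite{Ken78}, \cite[Chapter~1]{BGL14}).
For $t\ge0$ and $g_1,g_2\in\mathrm{L}^2(\pi)$, we have
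$\pi(g_1P_tg_2)=\pi(g_2P_tg_1)$.
\item\label{fact:weyl} \emph{Weyl's lemma}
(\cite[Theorem~8.12 and its corollary]{Rud91}). If $v$ is locally integrable, $g$
is smooth and $\gen v=g$ in the sense of distributions on $\R^d$, then $v$ agrees
almost everywhere with a smooth function.
\end{enumerate}
The bounds on derivatives come from the next lemma. It is an interior estimate of
a standard kind, and the weighting by the distance to the boundary is the usual
one, see \cite[Chapters~4 and~6]{GT01}.

\begin{lemma}\label{lem:interior}
Under \Hyp{H1}, for every smooth $v:\R^d\to\R$ and every $x\in\R^d$,
\[
|v(x)|+\|\nabla v(x)\|\lesssim(1+\|x\|)^{d+1}\int_{\ball(x,1)}|v(y)|\,\rmd y
+\sup_{\ball(x,1)}|\gen v|\;.
\]
\end{lemma}

\begin{proof}
Let $\phi(z)=6a(1-\|z\|^2)_+^2$ and $\psi(z)=a(1-\|z\|^2)_+^3$, with $a$ chosen so
that $\int\phi=1$. As $\nabla\psi(z)=-z\phi(z)$, an integration by parts shows that
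the derivative of $s\mapsto\int v(y+sz)\phi(z)\,\rmd z$ is
$s\int\Delta v(y+sz)\psi(z)\,\rmd z$. Hence, for $r\in(0,1]$,
\begin{align*}
v(y)&=\int v(y+rz)\phi(z)\,\rmd z
-\int_0^rs\int\Delta v(y+sz)\psi(z)\,\rmd z\,\rmd s\;,\\
\nabla v(y)&=-\frac1r\int v(y+rz)\nabla\phi(z)\,\rmd z
+\int_0^r\!\!\int\Delta v(y+sz)\nabla\psi(z)\,\rmd z\,\rmd s\;,
\end{align*}
where the second line follows from the first by differentiating in $y$ and
integrating by parts in $z$. Thus $w=|v|+\|\nabla v\|$ satisfies, with $C_d$
depending only on $d$,
\begin{equation}\label{eq:mean-value}
w(y)\le C_d\Big\{r^{-d-1}\int_{\ball(y,r)}|v|+r\sup_{\ball(y,r)}|\Delta v|\Big\}\;.
\end{equation}
Set $\ball=\ball(x,1)$, $\ell(y)=1-\|y-x\|$, $M=\max_{\ball}\ell^{d+1}w$ and
$K=\max_{\ball}\|\nabla U\|$. Let $\varepsilon\in(0,1/2]$, let $y$ be interior to
$\ball$ and take $r=\varepsilon\ell(y)$. On $\ball(y,r)$ we have
$\ell\ge\ell(y)/2$, and so
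$|\Delta v|\le\sup_{\ball}|\gen v|+K\{2/\ell(y)\}^{d+1}M$. Multiplying
\eqref{eq:mean-value} by $\ell(y)^{d+1}$ and taking the supremum over $y$ gives
\[
M\le C_d\Big\{\varepsilon^{-d-1}\int_{\ball}|v|+\sup_{\ball}|\gen v|\Big\}
+2^{d+1}C_dK\varepsilon M\;.
\]
Choose $\varepsilon^{-1}=2+2^{d+2}C_dK$. Then the last term is at most $M/2$, and
$\varepsilon^{-1}\lesssim1+\|x\|$ by \Hyp{H1}. Since $w(x)\le M<\infty$, the lemma
follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poisson}]
Let $p$ be any integer with $\|f\|_{0,p}<\infty$.

\emph{Step 1: growth in mean.} By \eqref{eq:poly} and \eqref{eq:theta}, for every
$\theta\in(0,1]$,
\begin{equation}\label{eq:decay}
|P_t\tilde f|\lesssim\|f\|_{0,p}\,\theta^{-p}\rho^{\theta t}V^\theta\;,
\qquad\text{and hence}\qquad
|\hat f|\lesssim\|f\|_{0,p}\,\theta^{-p-1}V^\theta\;.
\end{equation}
Fix $x$ and take $\theta=1/(1+\|x\|^2)$. By \Hyp{H1}, $U$ grows at most
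quadratically, so $\theta U\lesssim1$ on $\ball(x,1)$. H\"older's inequality then
gives
\[
\int_{\ball(x,1)}V^\theta\lesssim\Big(\int_{\ball(x,1)}V\Big)^\theta
\lesssim\pi(V)^\theta\sup_{\ball(x,1)}\rme^{\theta U}\lesssim1\;.
\]
Consequently,
\begin{equation}\label{eq:L1}
\int_{\ball(x,1)}|\hat f|\lesssim\|f\|_{0,p}\,(1+\|x\|^2)^{p+1}\;.
\end{equation}

\emph{Step 2: the equation.} Let $\varphi$ be smooth with compact support. It\^o's
formula gives $\int_0^TP_t\gen\varphi\,\rmd t=P_T\varphi-\varphi$. Integrating
against $\tilde f\,\rmd\pi$ and using \ref{fact:rev}, we get
\[
\int_0^T\pi\big((P_t\tilde f)\,\gen\varphi\big)\,\rmd t
=\pi(\varphi P_T\tilde f)-\pi(\varphi\tilde f)\;.
\]
By \eqref{eq:decay} with $\theta=1$ and $\pi(V)<\infty$, letting $T\to\infty$
yields $\pi(\hat f\gen\varphi)=-\pi(\tilde f\varphi)$. Because
$\rme^{-U}\gen\varphi=\operatorname{div}(\rme^{-U}\nabla\varphi)$, this means that
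$\gen\hat f=-\tilde f$ in the sense of distributions. By \ref{fact:weyl}, we may
modify $\hat f$ on a null set so that it is smooth. The equation then holds
everywhere, and \eqref{eq:L1} is unchanged.

\emph{Step 3: derivatives.} We prove by induction on $k$ that
$\|\hat f\|_{k+1,q}\lesssim\|f\|_{k,p}$ for some $q$ independent of $f$. For $k=0$,
apply Lemma~\ref{lem:interior} to $\hat f$, and use \eqref{eq:L1} and
$\|\tilde f\|_{0,p}\lesssim\|f\|_{0,p}$. For $k\ge1$, let $\partial$ be a partial
derivative of order $k$. Differentiating the equation gives
\[
\gen\partial\hat f=-\partial f+
\big\{\partial\ps{\nabla U}{\nabla\hat f}-\ps{\nabla U}{\nabla\partial\hat f}\big\}\;.
\]
By the Leibniz rule, the term in braces is a sum of products of a derivative of $U$
with a derivative of $\hat f$ of order at most $k$. By \Hyp{H1} and the induction
hypothesis,
$\|\partial\hat f\|_{0,q'}+\|\gen\partial\hat f\|_{0,q'}\lesssim\|f\|_{k,p}$ for
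some $q'$ independent of $f$. Lemma~\ref{lem:interior}, applied to
$\partial\hat f$, bounds $\nabla\partial\hat f$ and completes the induction. For
each $k$ some $p$ makes $\|f\|_{k,p}$ finite, so $\hat f\in\Cpol$.
\end{proof}

\begin{thebibliography}{BDM+24}

\bibitem[BDM+18]{BDM18}
N.~Brosse, A.~Durmus, S.~Meyn, \'E.~Moulines, and A.~Radhakrishnan.
Diffusion approximations and control variates for MCMC.
arXiv:1808.01665, 2018.

\bibitem[BDM+24]{BDM24}
N.~Brosse, A.~Durmus, S.~Meyn, \'E.~Moulines, and S.~Samsonov.
Diffusion approximations and control variates for MCMC.
\emph{Comput. Math. Math. Phys.}, 64(4):693--738, 2024.

\bibitem[BGL14]{BGL14}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[FHS15]{FHS15}
M.~Fathi, A.-A.~Homman, and G.~Stoltz.
Error analysis of the transport properties of Metropolized schemes.
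\emph{ESAIM Proc. Surveys}, 48:341--363, 2015.

\bibitem[GT01]{GT01}
D.~Gilbarg and N.~S.~Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem[Gur14]{Gur14}
I.~Gurvich.
Diffusion models and steady-state approximations for exponentially ergodic
Markovian queues.
\emph{Ann. Appl. Probab.}, 24(6):2527--2559, 2014.

\bibitem[Ken78]{Ken78}
J.~Kent.
Time-reversible diffusions.
\emph{Adv. in Appl. Probab.}, 10(4):819--835, 1978.

\bibitem[Kop15]{Kop15}
M.~Kopec.
Weak backward error analysis for overdamped Langevin processes.
\emph{IMA J. Numer. Anal.}, 35(2):583--614, 2015. arXiv:1310.2404.

\bibitem[LMS16]{LMS16}
B.~Leimkuhler, C.~Matthews, and G.~Stoltz.
The computation of averages from equilibrium and nonequilibrium Langevin molecular
dynamics.
\emph{IMA J. Numer. Anal.}, 36(1):13--79, 2016.

\bibitem[LS16]{LS16}
T.~Leli\`evre and G.~Stoltz.
Partial differential equations and stochastic methods in molecular dynamics.
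\emph{Acta Numer.}, 25:681--880, 2016.

\bibitem[MST10]{MST10}
J.~C.~Mattingly, A.~M.~Stuart, and M.~V.~Tretyakov.
Convergence of numerical time-averaging and stationary measures via Poisson
equations.
\emph{SIAM J. Numer. Anal.}, 48(2):552--577, 2010.

\bibitem[MT09]{MT09}
S.~Meyn and R.~L.~Tweedie.
\emph{Markov Chains and Stochastic Stability}.
Cambridge University Press, second edition, 2009.

\bibitem[PV01]{PV01}
\'E.~Pardoux and A.~Yu.~Veretennikov.
On the Poisson equation and diffusion approximation.~I.
\emph{Ann. Probab.}, 29(3):1061--1085, 2001.

\bibitem[Rud91]{Rud91}
W.~Rudin.
\emph{Functional Analysis}. McGraw-Hill, second edition, 1991.

\end{thebibliography}

\end{document}
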